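# SCMO Converges for Every Execution Noise Level, at a Sharp Rate Uniform in the Galerkin Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCMO method of Cheung and Qiu minimizes a functional of probability measures on a Hilbert space. It computes a Cole–Hopf feedback with a covariance $Q$ and moves its particles with a covariance $aQ$. The existing quantitative bound assumes a classical solution of the master equation and diverges with the Galerkin dimension. For $a\ne1$, it also contains a curvature term of unknown size.

For Lipschitz, possibly nonconvex objectives, we remove all three restrictions. For every $a>0$, we bound the error of the Euler chain explicitly, with constants independent of the Galerkin dimension and the number of particles. The regularization error is a water-filling functional of the spectrum of $Q$, and a lower bound shows that its order is exact for every spectrum. For locally Hölder objectives, we obtain convergence in probability for every $a>0$. Finally, in a fixed dimension and with vanishing time step, cold execution converges for all Lipschitz objectives if and only if $\varepsilon\log(1/a)\to0$, where $\varepsilon$ is the regularization parameter.

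## 1 Introduction

Let $\mathcal H$ be a separable Hilbert space, and consider

$$\mathcal V_0:=\inf_{\mu\in\mathcal P_2(\mathcal H)}G(\mu),\tag{1}$$

where $G$ need not be convex or differentiable. SCMO (Cheung & Qiu, 2026) approximates (1) by $N$ particles in a $K$-dimensional subspace, driven by the feedback of a control problem with entropy penalty $\varepsilon$.

Write $\bar v$ for the normalized value of that problem. Theorem 4.2 of Cheung and Qiu assumes that $G$ is locally $\alpha$-Hölder and that the projected master equation has a sufficiently regular classical solution. In the notation of Section 3, it states

$$\bar v-\mathcal V_0\le\mathcal R:=\frac{L_{\varepsilon,K}}{2N}+C_*\big(\varepsilon^{2/\alpha}\operatorname{Tr}Q+\Delta_K\big)^{\alpha/2}+\frac\varepsilon2D_K^2+\frac{\varepsilon K}{\alpha}\log\frac1\varepsilon .\tag{2}$$

Their Theorem 4.3 transfers (2) to the output $\mathbf X_M$ of the Euler chain with step $h=1/M$ and execution covariance $aQ$:

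$$\mathbb EG(\mu^N_{\mathbf X_M})-\mathcal V_0\le\mathcal R+\mathcal E_h-\mathcal G_h+\mathcal P_h .\tag{3}$$

Here $\mathcal E_h$ is an Euler residual. The terms $\mathcal G_h$ and $\mathcal P_h$ accumulate the favorable and unfavorable curvature of the value function along the chain.

These results leave two questions open. First, $\mathcal R\to\infty$ as $K\to\infty$, so (2) does not say whether adding modes can harm the method. Second, $\mathcal P_h-\mathcal G_h$ is not estimated in terms of $G$, and it need not vanish with $h$. Hence (3) does not establish convergence for nonconvex objectives when $a\neq1$, although the reported benchmarks use $a\le0.04$.

**Contributions.**

**(i) A matched bound uniform in $K$.** We replace the regularization terms of (2) by a spectral quantity $\Psi$ that tends to zero with $\varepsilon$, uniformly in $K$ (Theorem 4.1).

**(ii) Convergence for every covariance ratio.** Our main result, Theorem 4.2, replaces $\mathcal E_h-\mathcal G_h+\mathcal P_h$ by explicit terms. It assumes no master equation, no regularity of the feedback, and no sign of the curvature.

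**(iii) A matching lower bound.** For every spectrum, every $K$ and $N$, and every fixed $a>0$, the worst-case error of the finely discretized chain has exact order $\Psi$ (Theorem 4.5).

**(iv) The threshold for cold execution.** In fixed dimension, the worst-case cost of a small ratio $a$ has order $\varepsilon K\log(1/a)$ (Theorem 4.6).

## 2 Related Work

**Closest precursors.** The algorithm and the bounds (2)–(3) are due to Cheung & Qiu (2026), who build on the finite-dimensional matched analysis of Qiu (2026). We keep their use of the particle value as a Lyapunov function. Li et al. (2026) study the matched feedback in $\mathbb R^d$, record the barycenter and covariance identities used below, and identify a non-asymptotic analysis of its discretization as a remaining task. Munoz (2026) finds optimal particle rates for Lipschitz mean field control on the torus. That comparison concerns value functions, and our main theorem does not use it.

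**Noise scaling and information-theoretic methods.** Reducing the injected noise while keeping the drift is a known heuristic for diffusion models (Dhariwal & Nichol, 2021; Shih et al., 2023). Reeves & Pfister (2025) and Aghapour & Bayraktar (2026) use information theory to compare a discrete sampler with the exact sampling process. In our setting, the nonmatched chain does not approach the matched process even as $h\to0$. Balancing volume expansion against received information through entropy powers is familiar from data-rate theorems in control (Nair & Evans, 2004).

**Gaussian measures.** The functional $\Psi$ is a penalized form of the Gaussian rate–distortion function, whose optimizer is given by reverse water-filling (Cover & Thomas, 2006). Its combination with a Cameron–Martin approximation term parallels the concentration function of van der Vaart & van Zanten (2008). Theorem 4.1 applies these classical ideas to the Gaussian comparator of Cheung and Qiu. The main new argument is in Appendix C.

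## 3 SCMO: particle value, Euler chain and error scales

### 3.1 Particle–Galerkin value and feedback

Let $Q$ be trace class, with orthonormal eigenbasis $(e_j)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Let $\Pi_K$ project onto $\mathcal H_K=\operatorname{span}(e_1,\dots,e_K)$. Put $Q_K=\Pi_KQ\Pi_K$ and $\|x\|_Q=\|Q^{-1/2}x\|$. A cloud $\mathbf x\in\mathcal H_K^N$ has empirical measure $\mu^N_{\mathbf x}$. Fix $x_0\in\mathcal H$ and set $\mathbf x^0=(\Pi_Kx_0,\dots,\Pi_Kx_0)$.

For $\tau=1-t>0$, let $\mathbf U$ have independent $\mathcal N(0,\tau Q_K)$ components. The particle value and feedback are

$$v(t,\mathbf x)=-\varepsilon\log\mathbb E\,e^{-NG(\mu^N_{\mathbf x+\mathbf U})/\varepsilon},\qquad \mathbf b(t,\mathbf x)=\frac1\tau\,\frac{\mathbb E\big[\mathbf U\,e^{-NG(\mu^N_{\mathbf x+\mathbf U})/\varepsilon}\big]}{\mathbb E\,e^{-NG(\mu^N_{\mathbf x+\mathbf U})/\varepsilon}} .\tag{4}$$

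We write $\bar v=v(0,\mathbf x^0)/N$.

### 3.2 Nonmatched and finite-candidate chains

Let $a>0$ be the covariance ratio, denoted $\alpha_0$ by Cheung and Qiu. With $h=1/M$, the exact-feedback chain is

$$\mathbf X_0=\mathbf x^0,\qquad \mathbf X_{m+1}=\mathbf X_m+h\,\mathbf b(mh,\mathbf X_m)+\sqrt{ah}\,\mathbf W_{m+1},\tag{5}$$

where all components of the $\mathbf W_m$ are independent with law $\mathcal N(0,Q_K)$.

The finite-candidate chain $\mathbf C^{R,S}_m$ replaces the expectations in the $i$-th component of $\mathbf b$ by sums over $RS$ increments. Their components other than the $i$-th are drawn once for each context $r\le R$. The $i$-th component is drawn $S$ times per context. Each time step uses fresh samples.

### 3.3 Objective classes and error scales

Throughout, $G:\mathcal P_2(\mathcal H)\to\mathbb R$ is Borel and bounded below. With $M_2(\mu)=\int\|x\|^2d\mu$, we sometimes add one of the following conditions.

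- **(L)** $|G(\mu)-G(\nu)|\le L\,\mathcal W_2(\mu,\nu)$, with $L>0$.
- **(H)** $|G(\mu)-G(\nu)|\le L_G\big(1+\mathcal W_2(\mu,\nu)+M_2(\mu)+M_2(\nu)\big)\mathcal W_2(\mu,\nu)^\alpha$, with $\alpha\in(0,1]$.

Condition (H) is the continuity assumption behind (2). In that bound, $\mu^\star$ is a minimizer,

$$\Delta_K=\int\|x-\Pi_Kx\|^2d\mu^\star,\qquad D_K^2=\int\|\Pi_K(x-x_0)\|_Q^2\,d\mu^\star,$$

and $L_{\varepsilon,K}$ bounds a trace of the second Lions derivative of the mean-field value.

Define

$$\mathcal V_{K,N}=\inf_{\mathbf z\in\mathcal H_K^N}G(\mu^N_{\mathbf z}),\qquad A=\inf_{\mathbf z\in\mathcal H_K^N}\Big\{G(\mu^N_{\mathbf z})+\frac{\varepsilon}{2N}\sum_{i=1}^N\|z_i-\Pi_Kx_0\|_Q^2\Big\}.$$

No method that returns a cloud in $\mathcal H_K^N$ can go below $\mathcal V_{K,N}$. The regularization scale is

$$\Psi_{\alpha,L}=\inf_{\rho\in(0,1]^K}\Big\{L\Big(\sum_{j\le K}\rho_j\lambda_j\Big)^{\alpha/2}+\frac\varepsilon2\sum_{j\le K}\log\frac1{\rho_j}\Big\},\qquad\Psi:=\Psi_{1,L}.\tag{6}$$

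For $\varepsilon\le1$, the choice $\rho_j\equiv\varepsilon^{2/\alpha}$ gives the regularization terms of (2). Appendix A.1 shows that, as $\varepsilon\to0$,

$$\sup_K\Psi_{\alpha,L}\to0,\qquad\inf_K\frac{\Psi_{\alpha,L}}\varepsilon\to\infty,\qquad \sup_K\Psi_{\alpha,L}\asymp\varepsilon^{\frac{\alpha\beta}{1+\alpha\beta}}\ \text{ if }\lambda_j\asymp j^{-1-2\beta},\ \beta>0.\tag{7}$$

The letters $C$ and $c$ denote positive absolute constants.

## 4 Convergence Analysis

We first bound the matched value. We then treat the nonmatched chain and show that the resulting rate is sharp. All proofs are in the appendices.

### 4.1 A Galerkin-uniform bound for the matched value

Put $L(\nu)=L_G\big(2+3M_2(\nu)+6\operatorname{Tr}Q\big)$.

**Theorem 4.1 (Matched value).**

(a) If $G$ is globally $\alpha$-Hölder in $\mathcal W_2$ with constant $L$, then $\bar v\le A+\Psi_{\alpha,L}$. Under (H), every cloud $\mathbf z$ satisfies

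$$\bar v\le G(\mu^N_{\mathbf z})+\frac\varepsilon{2N}\sum_i\|z_i-\Pi_Kx_0\|_Q^2+\Psi_{\alpha,L(\mu^N_{\mathbf z})}.$$

(b) Under the hypotheses of Cheung & Qiu (2026, Theorem 4.2),

$$\bar v-\mathcal V_0\le\frac{L_{\varepsilon,K}}{2N}+L(\mu^\star)\Delta_K^{\alpha/2}+\frac\varepsilon2D_K^2+\Psi_{\alpha,L(\mu^\star)}.$$

(c) If $\Psi_{\alpha,L}\ge4\varepsilon$, the objective $G(\mu)=L\int\|x-\Pi_Kx_0\|^\alpha d\mu$ has $A=\mathcal V_0=0$ and $\bar v\ge\Psi_{\alpha,L}/7$.

By (7), the condition in (c) holds for all small $\varepsilon$, uniformly in $K$.

### 4.2 The Euler chain with nonmatched covariance

Set $\kappa_a=a+a^{-2}$ and

$$\delta_h(B)^2=h\operatorname{Tr}Q\,\Big(1+a+\sqrt{2B/(a\varepsilon)}\Big).$$

**Theorem 4.2 (Main theorem).** There is an absolute constant $C$ such that the following hold for all $K,N\ge1$, $M\ge2$ and $\varepsilon,a>0$.

(a) Assume (L), and let $B=C(\bar v-\mathcal V_{K,N})+C\kappa_a\Psi$. Then

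$$0\le\mathbb EG(\mu^N_{\mathbf X_M})-\mathcal V_{K,N}\le B+L\,\delta_h(B).\tag{8}$$

Moreover, $B\le C(A-\mathcal V_{K,N})+2C\kappa_a\Psi$.

(b) Assume no continuity of $G$, and let $B=C(\bar v-\mathcal V_{K,N})+C\kappa_a\varepsilon K(1+\log M)$. Then $\mathbf X_M$ can be coupled with a random cloud $\mathbf Y$ such that

$$\mathbb EG(\mu^N_{\mathbf Y})-\mathcal V_{K,N}\le B,\qquad\mathbb E\mathcal W_2^2(\mu^N_{\mathbf X_M},\mu^N_{\mathbf Y})\le\delta_h(B)^2,\qquad\mathbb EM_2(\mu^N_{\mathbf Y})\le2\|x_0\|^2+\frac{\lambda_1B}{\varepsilon}.$$

The idea of the proof is as follows. Cold execution loses value where the drift expands volume. Expansion produces entropy, and the entropy of the chain is limited by its control energy, which in turn is paid for by the decrease of the value. To make this argument uniform in $K$, we apply it to a shrinking set of low modes, conditionally on the remaining ones.

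**Corollary 4.3 (Joint limits).** Fix $a>0$ and let $\varepsilon\to0$.

(a) Under (L), if $K,N\to\infty$ at arbitrary rates and $M\ge\varepsilon^{-1/2}$, then $\mathbb EG(\mu^N_{\mathbf X_M})\to\mathcal V_0$.

(b) Under (H), suppose that $\bar v\to\mathcal V_0$ and $\varepsilon K\log(1/\varepsilon)\to0$, and take $M=\lceil\varepsilon^{-3/\alpha}\rceil$. Then $G(\mu^N_{\mathbf X_M})\to\mathcal V_0$ in probability.

Part (a) needs no relation among $K$, $N$ and $\varepsilon$. Part (b) covers every regime in which the matched bound (2) tends to zero with $\varepsilon$.

Under (L), the finite-candidate consistency result of Cheung and Qiu needs no additional stability assumption.

**Proposition 4.4 (Finite candidates).** Under (L),

$$\big|\mathbb EG(\mu^N_{\mathbf C^{R,S}_M})-\mathbb EG(\mu^N_{\mathbf X_M})\big|\le C'R^{-1/2}$$

for all $R,S\ge1$, where $C'$ depends only on $Q,L,K,N,M,\varepsilon$.

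### 4.3 Sharpness and the cold-execution threshold

**Theorem 4.5 (Exact worst-case order).** Suppose $\Psi\ge4\varepsilon$, and let $a>0$. There is an objective satisfying (L), with $A=\mathcal V_0=0$, such that for all $N,M\geq1$,

$$\mathbb EG(\mu^N_{\mathbf X_M})\ge\frac{\min(a,1)}{200}\,\Psi .$$

Let $\mathfrak F$ be the class of objectives satisfying (L) and $A-\mathcal V_{K,N}\le\Psi$. If $M\ge L^2\operatorname{Tr}Q/\varepsilon^2$, then

$$\frac{\min(a,1)}{200}\,\Psi\ \le\ \sup_{G\in\mathfrak F}\big\{\mathbb EG(\mu^N_{\mathbf X_M})-\mathcal V_{K,N}\big\}\ \le\ C\kappa_a\Psi .\tag{9}$$

For $\lambda_j\asymp j^{-1-2\beta}$, the sharp Galerkin-uniform rate is therefore $\varepsilon^{\beta/(1+\beta)}$, with no logarithm, for every fixed $a>0$.

**Theorem 4.6 (Cold execution).** Fix $K,N$ and let $0<a\le1$.

(a) Under (L),

$$\limsup_{M\to\infty}\mathbb EG(\mu^N_{\mathbf X_M})-\mathcal V_{K,N}\le C\big(A-\mathcal V_{K,N}+\Psi+\varepsilon K\big)+\frac{\varepsilon K}2\log\frac1a .$$

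(b) For $\eta>0$, the Lipschitz objective

$$G_\eta(\mu)=\eta\int\sum_{j\le K}\Big(1-\frac{|\langle x-x_0,e_j\rangle|}{\sqrt{\lambda_j}}\Big)_+\mu(dx)$$

has $\mathcal V_{K,N}=0$ and $A\le\varepsilon K/2$. If $\varepsilon\le\eta\le c\,\varepsilon\log(1/a)$, then $\mathbb EG_\eta(\mu^N_{\mathbf X_M})\ge\eta K/2$ for every $M$.

(c) Let $a=a(\varepsilon)$ and $\varepsilon\to0$. The left side of (a) tends to zero for every Lipschitz $G$ if and only if $\varepsilon\log(1/a)\to0$.

## 5 Conclusion

For Lipschitz objectives, a fixed ratio between the two covariances of SCMO changes the worst-case regularization error only by a constant factor, however many Galerkin modes are used. In fixed dimension and with vanishing time step, convergence can fail only if the execution noise is exponentially small in $1/\varepsilon$ along a subsequence.

The Galerkin-uniform bound for the nonmatched chain requires (L). We do not claim that $\kappa_a$ or the Euler term in (8) is optimal. The Monte Carlo constant in Proposition 4.4 is not uniform in $K$, $N$ or $\varepsilon$.

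## A Preliminaries

We write $\mathsf H$ for differential entropy, $\mathsf I$ for mutual information and $\mathrm{KL}$ for relative entropy. A vector of dimension zero has entropy zero. We use the chain rules, data processing, and the following standard inequalities (see Cover & Thomas, 2006).

- **Maximum entropy.** For $\xi\in\mathbb R^d$ and $\sigma>0$, $\ \mathsf H(\xi)\le\frac d2\log(2\pi\sigma^2)+\mathbb E|\xi|^2/(2\sigma^2)$.
- **Gibbs inequality.** $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^g$, with equality for $\nu\propto e^g\gamma$. Linear $g$ gives $|\operatorname{mean}(\nu)-x|^2\le2\tau\,\mathrm{KL}(\nu\|\mathcal N(x,\tau I))$.
- **Entropy power inequality.** If $Z\sim\mathcal N(0,I_d)$ is independent of $(\xi,V)$, then
$$e^{2\mathsf H(\xi+\sigma Z\mid V)/d}\ge e^{2\mathsf H(\xi\mid V)/d}+2\pi e\sigma^2.$$
This conditional form follows from the usual one by Jensen's inequality for $t\mapsto\log(e^t+2\pi e\sigma^2)$.

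### A.1 The spectral functional

**Proof of (7).** Take $\rho_j=\rho$ for $j\le k$ and $\rho_j=1$ otherwise. Letting $\varepsilon\to0$, then $\rho\to0$, then $k\to\infty$ gives the first limit. The second follows from the case $K=1$, since $\Psi_{\alpha,L}$ is nondecreasing in $K$.

For the third claim, let $k=\lceil\varepsilon^{-1/(1+\alpha\beta)}\rceil$. The choice $\rho_j=\min\{1,(j/k)^{1+2\beta}\}$ gives $\sum\rho_j\lambda_j\lesssim k^{-2\beta}$ and $\sum\log(1/\rho_j)\lesssim k$. Conversely, let $K\ge2k$. Either $\sum\log(1/\rho_j)>k$, or at most $k$ indices have $\rho_j<1/e$. In the second case, $\sum\rho_j\lambda_j\ge e^{-1}\sum_{k<j\le 2k}\lambda_j\gtrsim k^{-2\beta}$. ∎

**Lemma A.1 (Small balls).** If $W\sim\mathcal N(0,Q_K)$ and $r>0$, then

$$\varepsilon\log\frac1{\mathbb P(\|W\|\le r)}\ge\Psi_{\alpha,L}-L(\sqrt e\,r)^\alpha .$$

*Proof.* Let $\nu$ be the law of $W$ conditioned on $\|W\|\le r$, and put $p_j=\mathbb E_\nu\langle W,e_j\rangle^2/\lambda_j$. Then $\sum p_j\lambda_j\le r^2$. Subadditivity of entropy and the maximum entropy inequality give

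$$-\log\mathbb P(\|W\|\le r)=\mathrm{KL}\big(\nu\|\mathcal N(0,Q_K)\big)\ge\frac12\sum_j(p_j-1-\log p_j).$$

Set $\rho_j=\min(1,ep_j)$. Then $\log(1/\rho_j)\le p_j-1-\log p_j$ and $\sum\rho_j\lambda_j\le er^2$. Insert this $\rho$ in (6). ∎

### A.2 Whitened coordinates and the Gibbs law

Put $n=NK$. Identify $x=(x_{ij})\in\mathbb R^n$ with the cloud whose $i$-th particle is $\Pi_Kx_0+\sum_j\sqrt{\lambda_j}\,x_{ij}e_j$. Let $|\cdot|$ be the Euclidean norm. Let $\Lambda$ multiply $x_{ij}$ by $\lambda_j$, and put $\|x\|^2=x\cdot\Lambda x$. Then $\mathcal W_2(\mu^N_x,\mu^N_y)\le\|x-y\|/\sqrt N$.

Define

$$f(x)=\frac N\varepsilon\big(G(\mu^N_x)-\mathcal V_{K,N}\big)\ge0,\qquad w(\tau,x)=-\log\mathbb E\,e^{-f(x+\sqrt\tau Z)},\qquad Z\sim\mathcal N(0,I_n).$$

Thus $w(1,0)=N(\bar v-\mathcal V_{K,N})/\varepsilon$. Let $\pi=\pi_{\tau,x}\propto e^{-f}\mathcal N(x,\tau I)$ have mean $\bar y$ and covariance $\Sigma$. The Gibbs inequality gives

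$$w(\tau,x)=\min_\nu\big\{\mathbb E_\nu f+\mathrm{KL}(\nu\|\mathcal N(x,\tau I))\big\},\quad\text{attained at }\nu=\pi.\tag{10}$$

The function $w$ is smooth for $\tau>0$. Differentiating the Gaussian kernel shows that the feedback (4) becomes

$$b=-\nabla w=\frac{\bar y-x}\tau,\qquad\tau Db=\frac\Sigma\tau-I\succeq-I.\tag{11}$$

For $Y\sim\pi$ and a coordinate projection $P$ of rank $d$, we have

$$\mathbb E_\pi f\le w,\qquad\frac\tau2|b|^2\le\mathrm{KL}(\pi\|\mathcal N(x,\tau I))\le w,\qquad\operatorname{Tr}(P\Sigma)\le\mathbb E_\pi|P(Y-x)|^2\le\tau(4w+2d).\tag{12}$$

The last bound is the Gibbs inequality with $g(y)=|P(y-x)|^2/(4\tau)$.

With $\tau_m=1-mh$ and $b_m=b(\tau_m,\cdot)$, the chain (5) reads

$$X_0=0,\qquad\bar X_m=X_m+hb_m(X_m),\qquad X_{m+1}=\bar X_m+\sqrt{ah}\,Z_{m+1}.$$

Since $f$ is bounded on some bounded set of positive measure, $w(\tau,\cdot)$ grows at most quadratically. By (11)–(12), $b_m$ grows at most linearly and $Db_m$ at most quadratically. Hence the chain has moments of every order. For $m\ge1$, all marginal densities of $X_m$ are bounded, so their entropies are finite.

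Gaussian integration by parts in $Z_m$ gives, for a diagonal matrix $\Xi$ and $1\le m<M$,

$$\sqrt{ah}\;\mathbb E\operatorname{Tr}\big(\Xi Db_m(X_m)\big)=\mathbb E\big[b_m(X_m)\cdot\Xi Z_m\big].\tag{13}$$

## B Proofs for matched covariance

**Proof of Theorem 4.1.** Fix $\rho\in(0,1]^K$ and put $\vartheta=\sum_j\rho_j\lambda_j\le\operatorname{Tr}Q$.

(a) In (10), take $(\tau,x)=(1,0)$. Let $\nu$ be Gaussian with mean $z$ and independent coordinates of variances $\rho_j$. Then

$$\mathrm{KL}(\nu\|\mathcal N(0,I))\le\frac12|z|^2+\frac N2\sum_j\log\frac1{\rho_j}.$$

For $Y\sim\nu$, the variable $\xi=\|Y-z\|/\sqrt N$ satisfies $\mathbb E\xi^2=\vartheta$ and $\mathbb E\xi^4\le3\vartheta^2$. In the globally Hölder case, $\mathbb EG(\mu^N_Y)-G(\mu^N_z)\le L\vartheta^{\alpha/2}$. Under (H), the same difference is at most

$$L_G\,\mathbb E\big[(2+3M_2(\mu^N_z)+3\xi^2)\xi^\alpha\big]\le L(\mu^N_z)\,\vartheta^{\alpha/2}.$$

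Multiply (10) by $\varepsilon/N$ and optimize.

(b) Theorem B.5 of Cheung and Qiu bounds $\bar v$ by the projected mean-field value plus $L_{\varepsilon,K}/(2N)$. Combined with the Föllmer bound in the proof of their Theorem B.6, it gives, for every $\nu\in\mathcal P_2(\mathcal H_K)$,

$$\bar v\le\frac{L_{\varepsilon,K}}{2N}+G(\nu)+\varepsilon\,\mathrm{KL}\big(\nu\|\mathcal N(\Pi_Kx_0,Q_K)\big).$$

Take $\nu=\mu_K*\mathcal N(0,\operatorname{diag}(\rho_j\lambda_j))$, where $\mu_K=(\Pi_K)_\#\mu^\star$. By convexity, the relative entropy is at most $\frac12D_K^2+\frac12\sum\log(1/\rho_j)$. By (H),

$$G(\nu)-G(\mu_K)\le L(\mu^\star)\vartheta^{\alpha/2},\qquad G(\mu_K)-\mathcal V_0\le L(\mu^\star)\Delta_K^{\alpha/2}.$$

Now optimize over $\rho$.

(c) The objective is additive, so $\bar v=-\varepsilon\log\mathbb Ee^{-L\|W\|^\alpha/\varepsilon}$ with $W\sim\mathcal N(0,Q_K)$. Choose $r$ with $Lr^\alpha=\Psi_{\alpha,L}/3$. By Lemma A.1, the expectation is at most

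$$\mathbb P(\|W\|\le r)+e^{-Lr^\alpha/\varepsilon}\le2e^{-\Psi_{\alpha,L}/(3\varepsilon)}.$$

Hence $\bar v\ge\Psi_{\alpha,L}/3-\varepsilon\log2\ge\Psi_{\alpha,L}/7$. ∎

## C Proofs for nonmatched covariance

### C.1 Low and high modes

Let $P_{[k]}$ project onto the coordinates $x_{ij}$ with $j\le k$. Write $P^\perp=I-P$ and $T_k=\sum_{k<j\le K}\lambda_j$, and put

$$s_k(\tau,x)^2=\mathbb E_\pi\|P_{[k]}^\perp(Y-\bar y)\|^2.$$

Under (L), $|f(x)-f(y)|\le\ell\|x-y\|$ with $\ell=L\sqrt N/\varepsilon$.

**Lemma C.1 (High modes).** Assume (L). For $0\le k<K$ and $P=P_{[k]}$,

$$|P^\perp b|^2\le\ell^2\lambda_{k+1},\qquad|\tau\operatorname{Tr}(P^\perp Db)|\le\ell s_k,\qquad s_k\le\sqrt{\tau NT_k}+\tau\ell\lambda_{k+1}.$$

In addition,

$$|Db|_{\rm op}\le\ell\sqrt{\lambda_1/\lambda_K}\,\big(\sqrt{NT_0/\tau}+\ell\lambda_1\big).\tag{14}$$

*Proof.* Almost everywhere, $|\nabla f\cdot y|\le\ell\|y\|$ for all $y$. Therefore $|P^\perp\nabla f|\le\ell\sqrt{\lambda_{k+1}}$. Integration by parts under $\pi$ gives

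$$b=-\mathbb E_\pi\nabla f,\qquad\tau Db=\frac\Sigma\tau-I=-\mathbb E_\pi\big[\nabla f(Y)(Y-\bar y)^\top\big].$$

The first two claims follow. Taking the trace against $\Lambda P^\perp$ gives $s_k^2\le\tau NT_k+\tau\ell\lambda_{k+1}s_k$, which implies the third. For (14), use $|\nabla f|\le\ell\sqrt{\lambda_1}$ and $\mathbb E_\pi|Y-\bar y|\le s_0/\sqrt{\lambda_K}$. ∎

We prove the two parts of Theorem 4.2 together, using two choices of a mode schedule $k(\tau)$.

- **Case (a).** Put $\Omega(\tau)=\min_{0\le k\le K}\{Nk+\ell\sqrt{\tau NT_k}\}$, and let $k(\tau)$ be the smallest minimizer.
- **Case (b).** Put $\Omega\equiv n$ and $k\equiv K$. There are no high modes, and $\ell s_K$ is read as $0$.

In both cases, set

$$\zeta_k=\sup_{\tau,x}|P_{[k]}^\perp b(\tau,x)|^2,\qquad\gamma_m=\frac{h\,\Omega(\tau_m)}{\tau_m},\qquad\Gamma=\sum_{m=0}^{M-1}\gamma_m .$$

**Lemma C.2 (The schedule).** The functions $k(\tau)$ and $\Omega(\tau)$ are nondecreasing. For $k=k(\tau)$,

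$$Nk\le\Omega(\tau),\qquad \zeta_k\le\frac{2\Omega(\tau)}\tau,\qquad\tau\Delta w(\tau,x)\le Nk+\ell s_k(\tau,x)\le3\Omega(\tau).\tag{15}$$

Moreover, $\Omega(1)\le\Gamma$. In case (a), $\Gamma\le4N\Psi/\varepsilon$. In case (b), $\Gamma\le n(1+\log M)$.

*Proof.* Case (b) follows directly from (11), so consider case (a). Monotonicity of $\Omega$ is clear. For $\tau<\tau'$, adding the two optimality inequalities gives $T_{k(\tau')}\le T_{k(\tau)}$. Hence $k(\tau')\ge k(\tau)$.

Suppose $k=k(\tau)<K$. Comparing $k$ with $k+1$ gives

$$N\ge\ell\sqrt{\tau N}\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big)\ge\frac{\ell\sqrt{\tau N}\,\lambda_{k+1}}{2\sqrt{T_k}}.$$

Thus $\tau\ell^2\lambda_{k+1}\le2\ell\sqrt{\tau NT_k}$. Lemma C.1 and (11) now give (15). If $k=K$, then (11) alone suffices.

Since $\Omega(\tau)/\tau$ is nonincreasing,

$$\Omega(1)\le\Gamma\le\int_0^1\Omega(\tau)\,\frac{d\tau}\tau.$$

Fix $\rho\in(0,1]^K$ and put $\vartheta=\sum\rho_j\lambda_j$. Test the minimum defining $\Omega(\tau)$ with $k=\#\{j:\rho_j<\sqrt\tau\}$. The eigenvalues are ordered, so $T_k\le\sum_{\rho_j\ge\sqrt\tau}\lambda_j\le\vartheta/\sqrt\tau$. Therefore

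$$\Gamma\le2N\sum_j\log\frac1{\rho_j}+\frac{4NL}\varepsilon\sqrt\vartheta .$$

Optimizing over $\rho$ finishes the proof. ∎

Write $P_m=P_{[k(\tau_m)]}$ and $d_m=\operatorname{rank}P_m$. These projections decrease with $m$. Define

$$u_m=\mathbb Ew(\tau_m,X_m),\qquad J_m=h\,\mathbb E|b_m(X_m)|^2,\qquad J=\sum_{m=0}^{M-2}J_m,$$

$$q_m=\frac h{\tau_m^2}\,\mathbb E\operatorname{Tr}\big(P_m\Sigma(\tau_m,X_m)\big).$$

Finally, let $m_0=\lfloor M/2\rfloor$. Then $1/3\le m_0h\le1/2$.

### C.2 A one-step value inequality

**Lemma C.3.** For $0\le m\le M-2$,

$$u_{m+1}-u_m\le-\tfrac12J_m+q_m+3(1+a)\gamma_m .\tag{16}$$

Furthermore,

$$\sum_{m\le m_0}q_m\le C\big(u_0+(1+a)\Gamma\big).\tag{17}$$

*Proof.* Write $\tau=\tau_m$, $\tau'=\tau_{m+1}\ge\tau/2$ and $P=P_m$. Fix $x$ and put $\bar x=x+hb(\tau,x)$. Then $\bar y-\bar x=\tau'b(\tau,x)$.

For $Y\sim\pi_{\tau,x}$, let $\nu$ be the law of

$$\bar y+P(Y-\bar y)+\sqrt{\tau'/\tau}\,P^\perp(Y-\bar y).$$

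This map changes the entropy by $\frac{n-d_m}2\log(\tau'/\tau)$. Expanding both relative entropies, the high-mode covariance terms cancel, and

$$\mathrm{KL}(\nu\|\mathcal N(\bar x,\tau'I))-\mathrm{KL}(\pi\|\mathcal N(x,\tau I))=\frac{d_m}2\log\frac{\tau'}\tau-\frac h2|b|^2+\frac{h}{2\tau\tau'}\operatorname{Tr}(P\Sigma).$$

By (15),

$$\mathbb E_\nu f-\mathbb E_\pi f\le\big(1-\sqrt{\tau'/\tau}\big)\,\ell s_{k(\tau)}\le3\gamma_m.$$

In case (b), this holds because $\nu=\pi$. Using $\nu$ in (10) gives

$$w(\tau',\bar x)\le w(\tau,x)-\frac h2|b|^2+\frac h{\tau^2}\operatorname{Tr}(P\Sigma)+3\gamma_m .$$

By (15) again, $\Delta w(\tau',\cdot)\le6\Omega(\tau)/\tau$. Itô's formula therefore yields

$$\mathbb Ew(\tau',\bar x+\sqrt{ah}\,Z)\le w(\tau',\bar x)+3a\gamma_m.$$

This proves (16).

For $m\le m_0$, (12) gives $q_m\le8hu_m+2\gamma_m$. By (16) and the discrete Gronwall inequality,

$$\max_{m\le m_0}u_m\le e^4\big(u_0+(5+3a)\Gamma\big).$$

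Summing the bounds on $q_m$ proves (17). ∎

### C.3 The entropy budget

**Lemma C.4 (Entropy of the low modes).** Let $P=P_{[k]}$ have rank $d\ge1$, and suppose $\zeta_k<\infty$. Put $\chi_m=h\big(d/\tau_m+\zeta_k/(2a)\big)$. Then

$$\mathsf H(P\bar X_m\mid P^\perp X_{m+1})\ge\mathsf H(PX_m\mid P^\perp X_m)-\chi_{m+1},\qquad1\le m\le M-2,\tag{18}$$

$$\mathsf H(PX_m\mid P^\perp X_m)\ge\frac d2\log(2\pi e\,amh)-m\chi_m,\qquad1\le m\le M-1.\tag{19}$$

*Proof.* For fixed $P^\perp x$, consider the map $Px\mapsto P(x+hb_m(x))$. By (11), its Jacobian is symmetric and bounded below by $(\tau_{m+1}/\tau_m)I$. It is therefore a diffeomorphism. Since $\log(\tau_m/\tau_{m+1})\le h/\tau_{m+1}$, a change of variables gives

$$\mathsf H(P\bar X_m\mid P^\perp X_m)\ge\mathsf H(PX_m\mid P^\perp X_m)-\frac{dh}{\tau_{m+1}}.$$

Conditioning reduces entropy, and $P\bar X_m$ is a function of $X_m$. Hence

$$\begin{aligned}\mathsf H(P\bar X_m\mid P^\perp X_{m+1})&\ge\mathsf H(P\bar X_m\mid P^\perp X_{m+1},P^\perp X_m)\\&\ge\mathsf H(P\bar X_m\mid P^\perp X_m)-\mathsf I(X_m;P^\perp X_{m+1}\mid P^\perp X_m).\end{aligned}$$

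To bound the last term, compare the conditional law of $P^\perp X_{m+1}$ with the driftless Gaussian kernel:

$$\mathsf I(X_m;P^\perp X_{m+1}\mid P^\perp X_m)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(P^\perp\bar X_m,ahI)\,\|\,\mathcal N(P^\perp X_m,ahI)\big)\le\frac{h\zeta_k}{2a}.$$

This proves (18).

Put $\mathsf N_l=(2\pi e)^{-1}\exp\big(2\mathsf H(PX_l\mid P^\perp X_l)/d\big)$, so that $\mathsf N_1=ah$. The vector $PZ_{l+1}$ is independent of $(\bar X_l,P^\perp X_{l+1})$. For $1\le l<m$, the entropy power inequality, (18) and $\chi_{l+1}\le\chi_m$ give

$$\mathsf N_{l+1}\ge e^{-2\chi_m/d}\,\mathsf N_l+ah.$$

Thus $\mathsf N_m\ge amh\,e^{-2m\chi_m/d}$, which is (19). ∎

The next lemma bounds the total information that the chain retains about its most recent low-mode noise.

**Lemma C.5 (Information bound).** Let $\mathsf I_m=\mathsf I(P_mZ_m;X_m)$. Then

$$\sum_{m=m_0+1}^{M-1}\mathsf I_m\le\frac{aJ}{16}+4\Big(1+\frac1a\Big)\Gamma .$$

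*Proof.* We may assume $d:=d_{m_0}\ge1$, since otherwise every term vanishes. Put $H_m=\mathsf H(P_mX_m\mid P_m^\perp X_m)$ and $F_m=P_m-P_{m+1}$.

Fix $m_0\le m\le M-2$ and write $P=P_{m+1}$. Independence of $PZ_{m+1}$ from $(\bar X_m,P^\perp X_{m+1})$ gives

$$\mathsf I_{m+1}=H_{m+1}-\mathsf H(P\bar X_m\mid P^\perp X_{m+1}).$$

The chain rule gives

$$\mathsf H(PX_m\mid P^\perp X_m)=H_m-\mathsf H(F_mX_m\mid P_m^\perp X_m)\ge H_m-\mathsf H(F_mX_m).$$

Combining these with (18) and (15),

$$\mathsf I_{m+1}\le H_{m+1}-H_m+\mathsf H(F_mX_m)+(1+1/a)\gamma_{m+1}.$$

This also holds when $P=0$. Summing over $m$,

$$\sum_{m=m_0+1}^{M-1}\mathsf I_m\le\Big[\mathsf H(P_{M-1}X_{M-1})+\sum_{m=m_0}^{M-2}\mathsf H(F_mX_m)\Big]-H_{m_0}+(1+1/a)\Gamma .\tag{20}$$

The projections in the bracket partition the $d$ coordinates of $P_{m_0}$. For each coordinate $(i,j)$ and each $m\le M-1$,

$$\mathbb E(X_m)_{ij}^2\le2\sum_{l=0}^{M-2}h\,\mathbb E\,b_l(X_l)_{ij}^2+2a .\tag{21}$$

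So the vectors in the bracket have total second moment at most $2J+2ad$. The maximum entropy inequality with $\sigma^2=16(a+1/a)$ bounds the bracket by

$$\frac d2\log(2\pi\sigma^2)+\frac{aJ}{16}+\frac d{16}.$$

Next, use (19), (15), $m_0h\ge1/3$ and $m_0h\le\tau_{m_0}$. Since $\Omega(\tau_{m_0})\le\Gamma$, they give

$$H_{m_0}\ge\frac d2\log\frac{2\pi ea}3-(1+1/a)\Gamma .$$

Finally, $d\le\Gamma$ and $\frac12\log\big(48(1+a^{-2})/e\big)+\frac1{16}\le2+\frac1a$. Substituting these estimates in (20) proves the lemma. ∎

### C.4 Proof of Theorem 4.2

**Step 1: the curvature term.** Let $m_0<m\le M-2$. The mean bound in the Gibbs inequality, applied to the conditional law of $P_mZ_m$ given $X_m$, yields

$$\mathbb E\big|\mathbb E[P_mZ_m\mid X_m]\big|^2\le2\,\mathsf I_m .$$

By (11), (13) and Cauchy–Schwarz,

$$\begin{aligned}q_m&=\frac{hd_m}{\tau_m}+\sqrt{\frac ha}\;\mathbb E\big[b_m(X_m)\cdot\mathbb E[P_mZ_m\mid X_m]\big]\\&\le\gamma_m+\sqrt{\frac{2J_m\mathsf I_m}a}\ \le\ \gamma_m+\frac{J_m}4+\frac{2\,\mathsf I_m}a .\end{aligned}$$

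Lemma C.5 now gives

$$\sum_{m_0<m\le M-2}q_m\le\frac38J+C\kappa_a\Gamma.$$

Sum (16) over $0\le m\le M-2$ and use (17). Since $J$ is finite, we obtain

$$u_{M-1}+\tfrac18J\le C(u_0+\kappa_a\Gamma).\tag{22}$$

**Step 2: the last Euler step.** Given $X_{M-1}$, draw $Y\sim\pi_{h,X_{M-1}}$ independently of $Z_M$. By (12),

$$\mathbb EG(\mu^N_Y)-\mathcal V_{K,N}\le\frac\varepsilon Nu_{M-1}.\tag{23}$$

Since $\tau_{M-1}=h$, we have $X_M=\bar y+\sqrt{ah}\,Z_M$. By (11),

$$\mathbb E\|X_M-Y\|^2=(1+a)hNT_0+h^2\,\mathbb E\operatorname{Tr}\big(\Lambda Db_{M-1}(X_{M-1})\big).$$

Apply (13) with $\Xi=\Lambda$. We have $\mathbb E|b_{M-1}(X_{M-1})|^2\le2u_{M-1}/h$ by (12), and $\mathbb E|\Lambda Z|^2\le NT_0^2$. Hence

$$\mathbb E\mathcal W_2^2(\mu^N_{X_M},\mu^N_Y)\le hT_0\Big(1+a+\sqrt{\frac{2u_{M-1}}{aN}}\Big).\tag{24}$$

**Step 3: conclusion.** By (22) and Lemma C.2, $\varepsilon u_{M-1}/N\le B$ in both cases. In case (a), the bound (8) follows from (23), (24) and (L). The final assertion of (a) follows from Theorem 4.1(a) and $\kappa_a\ge1$.

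In case (b), only the moment bound remains. By (21), (12), (22) and $n\le\Gamma$,

$$\mathbb E|Y|^2\le4J+4an+8u_{M-1}+4n\le C(u_0+\kappa_a\Gamma).$$

Since $M_2(\mu^N_Y)\le2\|x_0\|^2+2\lambda_1|Y|^2/N$, the claim follows after enlarging the absolute constant in $B$. ∎

### C.5 Joint limits and finite candidates

**Proof of Corollary 4.3.** (a) Fix $\delta>0$. By density and continuity, there are $k$ and $y_1,\dots,y_p\in\mathcal H_k$ such that the uniform law on the points $x_0+y_l$ has objective at most $\mathcal V_0+\delta$. For $K\ge k$, distribute $N$ particles as evenly as possible over the points $\Pi_Kx_0+y_l$.

Their empirical measure converges to that law as $K,N\to\infty$. Their penalty in $A$ is at most $\frac\varepsilon2\max_l\|y_l\|_Q^2$. Thus $A\to\mathcal V_0$, and hence $\mathcal V_{K,N}\to\mathcal V_0$. By (7), $B\to0$. Since $h\le\sqrt\varepsilon$, also $\delta_h(B)\to0$.

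(b) Apply Theorem 4.2(b). We have $\mathcal V_0\le\mathcal V_{K,N}\le\bar v$ and $B\to0$, so $G(\mu^N_{\mathbf Y})\to\mathcal V_0$ in $L^1$. By Markov's inequality,

$$\mathcal W_2(\mu^N_{\mathbf X_M},\mu^N_{\mathbf Y})=O_{\mathbb P}(h^{1/2}\varepsilon^{-1/4}),$$

and both measures have second moment $O_{\mathbb P}(1/\varepsilon)$. By (H), their objectives differ by $O_{\mathbb P}(\varepsilon^{-1+3/2-\alpha/4})$, which tends to zero. ∎

**Proof of Proposition 4.4.** We follow the ratio estimate and the coupling of Cheung & Qiu (2026, Appendix C), checking that (L) makes them uniform in the state.

Fix a time step, a state $x$ and a particle $i$. Let $U^{r,s}\sim\mathcal N(0,\tau I_n)$ be the sampled increments. Rescale the weights to $\omega_{r,s}=e^{f(x)-f(x+U^{r,s})}$, which does not change the estimator. Since $|\log\omega_{r,s}|\le\ell\|U^{r,s}\|$, all positive and negative moments of the weights are bounded uniformly in $x$.

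We have $\widehat b_i-b_i=\bar\xi/\bar\omega$, where

$$\bar\omega=\frac1{RS}\sum_{r,s}\omega_{r,s},\qquad\bar\xi=\frac1R\sum_r\xi_r,\qquad\xi_r=\frac1S\sum_s\omega_{r,s}\Big(\frac{U_i^{r,s}}\tau-b_i\Big).$$

The $\xi_r$ are independent and centered. Their fourth moments are uniformly bounded, because $b$ is bounded by Lemma C.1. Thus $\mathbb E|\bar\xi|^4\le C'R^{-2}$. Jensen's inequality gives $\mathbb E\bar\omega^{-4}\le C'$. By Cauchy–Schwarz, $\sup_x\mathbb E|\widehat b-b|^2\le C'/R$.

Drive both chains with the same execution noise. Each $b_m$ is globally Lipschitz by (14), so induction over the $M$ steps gives $\mathbb E|C_M^{R,S}-X_M|\le C'R^{-1/2}$. The claim follows from (L). ∎

## D Lower bounds and cold execution

### D.1 Proof of Theorem 4.5

Put $\underline a=\min(a,1)$, $\psi=\Psi/\varepsilon\ge4$, $s=\underline a\psi/100$ and $r=\varepsilon s/L$. Take

$$G(\mu)=L\int\min\{\|x-\Pi_Kx_0\|,r\}\,\mu(dx).$$

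This objective satisfies (L) and vanishes at the initial cloud. It is additive, so the particles evolve independently and we may take $N=1$. In whitened coordinates, $f(x)=s\min\{\|x\|/r,1\}$.

Let $\mathbb B=\{\|x\|\le r\}$ and $p=\mathbb P(\sqrt{\underline a}\,Z\in\mathbb B)$. Lemma A.1 and the density bound for the first coordinate of $Z$ give, respectively,

$$p\le e^{-\psi/2},\qquad p\le\frac r{\sqrt{\underline a\lambda_1}} .\tag{25}$$

The density of $\pi$ with respect to $\mathcal N(x,\tau I)$ is at most $e^{s-f}$. Hence

$$\pi(\mathbb B)\le e^s\,\mathbb P(x+\sqrt\tau Z\in\mathbb B),\qquad\mathrm{KL}(\pi\|\mathcal N(x,\tau I))\le s\,\pi(\mathbb B).$$

We bound $b$ in two ways: by (12), and by $b=-\mathbb E_\pi\nabla f$ with $\nabla f=0$ outside $\mathbb B$. Together with (25), these give

$$|b|^2\le\pi(\mathbb B)\min\Big\{\frac{2s}\tau,\frac{\lambda_1s^2}{r^2}\Big\}\le\pi(\mathbb B)\Big(\frac{2s}\tau\Big)^{3/4}\Big(\frac{s^2}{\underline a\,p^2}\Big)^{1/4}.$$

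Let $\mathbb P_0$ be the path law of the driftless chain, and $\mathbb P_1$ that of the actual chain. Since $amh+\tau_m\ge\underline a$, we have $\mathbb E_0\,\pi_{\tau_m,X_m}(\mathbb B)\le e^sp$. Also $\sum_mh\tau_m^{-3/4}\le4$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac h{2a}\sum_m\mathbb E_0|b_m(X_m)|^2\le4\Big(\frac s{\underline a}\Big)^{5/4}e^s\sqrt p\le4\Big(\frac\psi{100}\Big)^{5/4}e^{-\psi/8}<\frac18 .$$

The last inequality holds because the preceding expression is largest at $\psi=10$. By Pinsker's inequality,

$$\mathbb P_1(X_M\in\mathbb B)\le p+\tfrac14\le e^{-2}+\tfrac14<\tfrac12.$$

Thus $\mathbb EG(\mu^N_{\mathbf X_M})\ge Lr/2=\underline a\Psi/200$.

For the upper bound in (9), note that $4\varepsilon\le\Psi\le L\sqrt{\operatorname{Tr}Q}$, so the condition on $M$ implies $M\geq2$. It also gives

$$L\,\delta_h(B)\le\varepsilon\Big(1+a+\sqrt{2B/(a\varepsilon)}\Big)\le\varepsilon\Big(1+a+\frac1a\Big)+\frac B2 .$$

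On $\mathfrak F$ we have $B\le C\kappa_a\Psi$, so (8) completes the proof. ∎

### D.2 Proof of Theorem 4.6

(a) Use the schedule of case (a). For $m_0\le m\le M-2$, Lemmas C.1–C.2 give

$$q_m\le h\,\mathbb E\operatorname{Tr}Db_m(X_m)+4\gamma_m .$$

The eigenvalues of $hDb_m$ are at least $-1/2$, and $t\le\log(1+t)+t^2$ for $t\ge-1/2$. Also,

$$\mathbb E\log\det\big(I+hDb_m(X_m)\big)=\mathsf H(\bar X_m)-\mathsf H(X_m)\le\mathsf H(X_{m+1})-\mathsf H(X_m).$$

By (14), $\sum_mnh^2\sup_x|Db_m|_{\rm op}^2=O(h\log M)$ when the other parameters are fixed. Consequently,

$$\sum_{m=m_0}^{M-2}q_m\le\mathsf H(X_{M-1})-\mathsf H(X_{m_0})+4\Gamma+o(1).$$

Inequality (19) with $P=I$ gives $\mathsf H(X_{m_0})\ge\frac n2\log(2\pi ea/3)-n$. Maximum entropy with $\sigma^2=4$, together with (21), gives $\mathsf H(X_{M-1})\le\frac n2\log(8\pi)+(J+n)/4$. Summing (16) and using (17),

$$u_{M-1}+\tfrac14J\le C(u_0+\Gamma+n)+\frac n2\log\frac1a+o(1).$$

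In particular, $u_{M-1}$ stays bounded, so the right side of (24) tends to zero. Now use (23), (L), Lemma C.2 and Theorem 4.1(a).

(b) The cloud whose whitened coordinates all equal $1$ has objective zero and penalty $\varepsilon K/2$. The coordinates of the chain evolve independently. Each follows the scalar chain associated with $f(x)=s(1-|x|)_+$, where $s=\eta/\varepsilon\ge1$. By symmetry, $b(\tau,0)=0$.

For all $x$ and $\tau\le1$,

$$w(\tau,x)\le-\log\mathbb P(Z\ge\tau^{-1/2})\le C/\tau.$$

Hence (11)–(12) give $|\partial_xb|\le C/\tau^2$. The scalar case of (14) also gives $|\partial_xb|\le s/\sqrt\tau+s^2$. Both bounds decrease in $\tau$, so

$$\sum_mh\sup_x|b_m'|\le\int_0^{1/s}\Big(\frac s{\sqrt\tau}+s^2\Big)d\tau+\int_{1/s}^1\frac C{\tau^2}\,d\tau\le C_1s$$

for an absolute constant $C_1$. The discrete Gronwall inequality and Doob's inequality give $\mathbb E|X_M|\le2\sqrt a\,e^{C_1s}$.

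Take $c=1/(2C_1+4)$. The hypothesis $s\le c\log(1/a)$ then implies $\mathbb E|X_M|\le2e^{-2}<1/2$. Hence $\mathbb E(1-|X_M|)_+\ge1/2$. Summing over the $K$ coordinates proves (b).

(c) For fixed $K$ and $N$, we have $A\to\mathcal V_{K,N}$ and $\Psi\to0$. Sufficiency therefore follows from (a). Conversely, suppose $\varepsilon\log(1/a)\ge\delta>0$ along a sequence $\varepsilon\to0$. By (b), the fixed objective $G_{c\delta}$ has error at least $c\delta K/2$ for all sufficiently small $\varepsilon$ in that sequence and for every $M$. ∎
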